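# A Short Analysis of Randomized Search Heuristics for Maximum Cliques in Semi-Random Planar Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Storch bounded the time that four search heuristics, with fixed parameters and started from the empty clique, need to find a maximum clique in a random planar graph modified by a worst-case adversary. He also gave lower bounds for all black-box algorithms, to which the order of the vertices is unknown. We give a shorter proof of his theorem. Each heuristic is analyzed only once, on a fixed planar graph, in terms of the number of disjoint maximum cliques. The required properties of random planar graphs follow from Euler's formula and two double counts. For restarted local search under edge removal we obtain the exact order $\Theta(n^2(\log n)^2)$, where the original bounds differ by a factor of $(\log\log n)^2$.

**Categories and Subject Descriptors:** F.2 [Theory of Computation]: Analysis of Algorithms and Problem Complexity

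**General Terms:** Theory, Algorithms

## 1. INTRODUCTION

A *clique* is a set of pairwise adjacent vertices. It is *maximal* if no vertex can be added, and *maximum* if the graph has no larger clique. Cliques of planar graphs have at most four vertices, so a specialized algorithm finds a maximum one easily. A general search heuristic, however, sees the graph $G$ on $V=\{v_1,\dots,v_n\}$ only through the objective function

$$f_G(x)=\begin{cases}|x|&\text{if }x\text{ is a clique,}\\-\infty&\text{otherwise,}\end{cases}$$

where subsets $x\subseteq V$ are identified with bit strings. We write $T$ for the number of steps, each with one evaluation of $f_G$, until a maximum clique is first created.

Let $\mathcal G_n$ be uniformly distributed over the simple planar graphs on $V$. Storch [7] studied three semi-random models in which an adversary modifies $\mathcal G_n$ and has to preserve planarity. In $\mathcal G_n^+$ it may insert edges, and in $\mathcal G_n^-$ it may remove edges. In $\mathcal G_n^\star$ it may insert or remove at most $\varepsilon n$ edges in total, for a small constant $\varepsilon>0$. His main result [7, Theorem 20] is a table of bounds on $\mathrm E[T]$ against a worst-case adversary. It covers four heuristics with fixed parameters and the black-box complexity. We reprove the whole table as Theorem 14.

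The proof in [7] rests on ten runtime lemmas, five for arbitrary and five for random planar graphs, several of which must then be adapted to the adversary. It also uses the appearance theorem of McDiarmid, Steger, and Welsh [4] and variants of two more of their results. Our proof saves work in three ways.

- **One bound per heuristic.** With $m$ disjoint maximum cliques, the four heuristics need $\mathcal O(n^6/m)$, $\mathcal O(n^2\Delta^2/m)$, $\mathcal O(n^2/m^{1/3})$, and $\mathcal O(n^2/m)$ expected steps, where $\Delta\ge1$ bounds the degrees in these cliques. All three models follow by substituting $m=1$ or $m=\Omega(n)$.
- **Fewer lower bounds.** One symmetry argument gives nine of the fifteen. The longest case analysis of [7], the lower bound for populations, becomes a single union bound. It counts the three mutations following a singleton rather than those preceding the optimum.
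- **No asymptotic enumeration.** One elementary lemma supplies all subgraphs of $\mathcal G_n$ that we need, of constant or logarithmic size. Beyond basic planarity and probability, we quote only two textbook facts on electrical networks.

Many ingredients are inherited. From [7] come the hard instances, the clique count, and the basic runtime ideas: six-bit jumps, independent phases, staged growth of the population, counting sequences of cliques, commute times, and symmetry. Merging vertices of small degree is the device of Norine, Seymour, Thomas, and Wollan [5]. Attaching pendant copies and counting twice goes back to [4]. McDiarmid and Reed [3] extended this to slowly growing copies and proved that the maximum degree of $\mathcal G_n$ is logarithmic with high probability. Our degree bound is a version of their vertex-splitting argument.

Storch continued the study of cliques for sparse semi-random graphs [8] and in his dissertation [9]; our comparisons refer to the text of [7]. Its lemmas also treat other parameter values, which the theorem does not need and which we omit. Recently, Skachkov and Dorn [6] analyzed the Metropolis process on minor-free graphs for a different family of problems, including maximum independent set.

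Section 2 contains the graph theory. Sections 3 to 6 treat the four heuristics, and Section 7 treats black-box algorithms. The theorem is assembled in Section 8, and Section 9 concludes.

## 2. PRELIMINARIES

Throughout, $n$ is large enough, $G$ is a planar graph on $V$, and $\omega\le4$ is the size of its maximum cliques. *Disjoint* means vertex-disjoint. By Euler's formula, a planar graph has at most three times as many edges as vertices, and at most twice as many if it is bipartite. It also has a vertex of degree at most five.

**LEMMA 1.** *$G$ has at most $10n$ non-empty cliques of size at most three, and at most $10n$ cliques of size four.*

PROOF. Repeatedly delete a vertex of degree $\delta\le5$. This destroys at most $1+\delta+\binom\delta2\le1+3\delta$ cliques of the first kind and at most $\binom53=10$ of the second. The values $\delta$ sum to the number of edges, which is at most $3n$. $\square$

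Call a vertex *small* if its degree is at most 100. A small vertex $u$ is *mergeable* if another small vertex $w$ is adjacent to $u$ or has the same neighborhood as $u$. To *merge* $u$, take the first such $w$, join it to the other neighbors of $u$, and delete $u$. This is a contraction or a deletion, so it preserves planarity. It affects the neighborhoods of at most 102 vertices, including $u$.

Given $u$, a merge can be undone in at most $\beta n$ ways, where $\beta=2\cdot3^{200}$. Indeed, we choose $w$, say whether it was adjacent to $u$, and assign each of its at most 200 neighbors to $u$, to $w$, or to both.

**LEMMA 2.** *In a planar graph on $n\ge13$ vertices, at least $n/2$ vertices are mergeable.*

PROOF. Let $L$ be the set of vertices that are not small, so $|L|\le0.06n$. The neighborhoods of the small non-mergeable vertices are distinct subsets of $L$. Hence at most $1+|L|$ of these vertices have degree at most one. Those of degree two act as the edges of a simple planar graph on $L$, so there are at most $3|L|$ of them. If $s$ of them have larger degree, the bipartite bound gives $3s\le2(s+|L|)$, so $s\le2|L|$. Including $L$, at most $7|L|+1\le n/2$ vertices are not mergeable. $\square$

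We use double counting in the following form. Suppose that each graph in a set $\mathcal B$ can be transformed in at least $A$ ways into a planar graph on $V$. Suppose also that each result arises from at most $A'$ pairs of a graph and a way. Then $\Pr[\mathcal G_n\in\mathcal B]\le A'/A$.

A *loose copy* of a graph $F$ is a vertex set that induces a graph isomorphic to $F$ and has at most one edge leaving it. A connected bridgeless subgraph that meets a loose copy lies inside it, since otherwise two edges would leave. In particular, distinct loose copies of a connected bridgeless graph are disjoint, and a loose triangle is disjoint from all other cliques of size at least three.

**LEMMA 3.** *There is an absolute constant $\alpha>1$ with the following property. Let $F$ be a connected bridgeless planar graph with $h\ge1$ vertices and $a$ automorphisms, and let $1\le k\le n/(2h)$. Then*

$$\Pr[\mathcal G_n\text{ has fewer than }k\text{ loose copies of }F]\le(\alpha^h ak/n)^k.$$

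PROOF. Let $G$ have fewer than $k$ loose copies. Merge $kh$ vertices one after the other. At least $n/2$ vertices remain throughout, so Lemma 2 offers at least $n/4$ choices each time. Cut the sequence of removed vertices into $k$ blocks of length $h$. Build $F$ on each block, using a fixed numbering of the vertices of $F$, and join the first vertex of each block to any vertex that was not removed. This gives a planar graph on $V$ in at least $(n/4)^{kh}(n/2)^k$ ways.

At most $102kh+k$ neighborhoods have changed, and a loose copy that avoids the vertices concerned was already one in $G$. As loose copies are disjoint, the result has at most $104kh$ of them. Every block is such a copy. Given the result, there are therefore at most $(104kha)^k$ candidates for the sequence of removed vertices. The sequence determines the joining edges and the graph left after the merges, and the merges can be undone in at most $(\beta n)^{kh}$ ways. Thus the probability is at most

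$$\frac{(104kha)^k(\beta n)^{kh}}{(n/4)^{kh}(n/2)^k}=\bigl(208h(4\beta)^h\,ak/n\bigr)^k,$$

and $\alpha=832\beta$ suffices. $\square$

Let $H_\ell$ consist of a 4-clique, its *core*, and, for each of the six core edges, a group of $\ell$ further vertices adjacent exactly to the two ends of that edge.

**LEMMA 4.** *There is a constant $c>0$ such that, for every constant $d>0$, with probability at least $1-n^{-d}$ the graph $\mathcal G_n$ has*

1. *at least $cn$ loose triangles and at least $cn$ loose 4-cliques,*
2. *a subgraph $H_\ell$ with $\ell=\Omega(\log n)$, and*
3. *maximum degree $\mathcal O(\log n)$, where the constant depends on $d$.*

PROOF. We show that each part fails with probability $o(n^{-d})$.

Part 1. Put $c=1/(100\alpha^4)$ and apply Lemma 3 to $K_1$, $K_3$, and $K_4$ with $k=\lceil cn\rceil$. Each failure probability is at most $2^{-k}$. The case $K_1$ provides $cn$ vertices of degree at most one, which we use in Part 3.

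Part 2. Obtain $F$ from $H_\ell$ by adding a path through each group. An edge completely joined to a path is planar, and gluing planar graphs along an edge preserves planarity. So $F$ is planar, and it is clearly connected and bridgeless. The core consists of the vertices of degree greater than four. An automorphism permutes them and then has two options for each path, so $a\le4!\cdot2^6$. Take $\ell=\lfloor\ln n/(12\ln\alpha)\rfloor$ and $k=\lceil n^{1/4}\rceil$. Then $\alpha^{6\ell+4}=\mathcal O(\sqrt n)$, and Lemma 3 bounds the failure probability by $2^{-k}$.

Part 3. Put $k=\lceil\ln n\rceil$ and $b=\lceil2e^{d+2}/c\rceil$, and fix a vertex $v$. Let $\mathcal B$ consist of the planar graphs that have at least $cn$ vertices of degree at most one and in which $v$ has degree greater than $(b+1)k$. For each of them, fix a drawing and a clockwise list of the edges at $v$.

Choose distinct vertices $u_1,\dots,u_k$ of degree at most one, in at least $(cn/2)^k$ ways, and delete their edges. More than $bk$ edges remain in the list. Cut it into $k$ non-empty intervals, in at least $\binom{bk}{k-1}\ge b^{k-1}$ ways. Move the edges of the $i$-th interval from $v$ to $u_i$, and join $v$ to every $u_i$. Drawing the $u_i$ close to $v$ shows that the result is planar.

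In the result, the $u_i$ are exactly the neighbors of $v$. To recover the original graph, contract this star into $v$ and restore each $u_i$ with its former neighbor, if it had one. This leaves at most $n^k$ possibilities. The original graph fixes the list, and the result then shows the intervals and the order of the $u_i$. Hence

$$\Pr[\mathcal G_n\in\mathcal B]\le b\,\bigl(2/(cb)\bigr)^k\le b\,n^{-d-2}.$$

Now sum over $v$ and add the failure probability for $K_1$. $\square$

## 3. GLOBAL SEARCH

**ALGORITHM 5. (1+1) EA$_{1/n}$.** Start with $x=\emptyset$. In each step, obtain $y$ from $x$ by flipping the bits independently with probability $1/n$, and move to $y$ if $f_G(y)\ge f_G(x)$.

A given point at Hamming distance $j\ge1$ is created with probability $n^{-j}(1-1/n)^{n-j}$. This decreases with $j$ and lies between $n^{-j}/e$ and $n^{-j}$. So if the current clique is not maximal, a step adds a single vertex with probability at least $1/(en)$. By Lemma 1, all other changes together have probability at most $20n\cdot n^{-2}$. With $\gamma=1/(1+20e)$ we obtain:

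$(*)$ *A non-maximal clique is left after at most $en$ expected steps, and with probability at least $\gamma$ it is left by adding a single vertex.*

**LEMMA 6.**

1. *If $G$ has $m\ge1$ disjoint maximum cliques, then $\mathrm E[T]=\mathcal O(n^6/m)$.*
2. *Let $\omega=4$. If $G$ has $s$ loose triangles and $N$ non-empty cliques other than isolated vertices, then $\mathrm E[T]=\Omega(sn^6/N^2)$.*

PROOF. Part 1. Call a clique *good* if it consists of at least $\omega-1$ vertices of a maximum clique. If the current clique is not good, then at least $m$ good cliques of size $\omega-1$ lie within distance six, and each would be accepted. So a good clique is reached within $en^6/m$ expected steps. If it is not yet maximum, then by $(*)$ the next change makes it maximum with probability at least $\gamma$. The expected number of such rounds is at most $1/\gamma$.

Part 2. Until one of the $N$ cliques is created, the current point $x$ is empty or an isolated vertex. Each of these cliques $y$ would be accepted and has distance $|x|+|y|$ from $x$, so the singletons among them are the most likely. Hence, with probability at least $s/N$, the first one reached is a vertex of degree two in a loose triangle. By $(*)$, the next two changes complete this triangle with probability at least $\gamma^2$. Every other clique of size at least three then has distance at least six, so leaving takes at least $n^6/N$ expected steps. $\square$

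## 4. MULTI-START STRATEGY

**ALGORITHM 7. (1+1) RRLS$_n$.** Run independent phases of $n$ steps, each starting with $x=\emptyset$. In each step, obtain $y$ from $x$ by flipping one uniformly chosen bit, and move to $y$ if $f_G(y)\ge f_G(x)$.

Within a phase, every change adds a vertex that is uniformly distributed over those extending the current clique.

**LEMMA 8.**

1. *If $G$ has $m\ge1$ disjoint maximum cliques whose vertices all have degree at most $\Delta$, where $\Delta\ge1$, then $\mathrm E[T]=\mathcal O(n^2\Delta^2/m)$.*
2. *If $G$ consists of $H_\ell$, $\ell\ge1$, and isolated vertices, then $\mathrm E[T]=\Omega(n^2\ell^2)$.*

PROOF. Part 1. Imagine that a phase is never cut off. Its first vertex lies in one of the $m$ cliques with probability at least $m/n$. Its second and third vertices, as far as they are needed, stay in that clique with probability at least $1/\Delta$ each. If $\omega=4$, any further extension is then maximum.

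Given the sequence of cliques, the at most four waiting times are independent and geometric with success probability at least $1/n$. With probability $\Omega(1)$, all of them are at most $n/4$. So a phase of $n$ steps succeeds with probability $\Omega(m/(n\Delta^2))$.

Part 2. The core is the only 4-clique. A phase can succeed only if its first three vertices lie in the core, which has probability at most

$$\frac4n\cdot\frac3{3+3\ell}\cdot\frac2{2+\ell}\le\frac8{n\ell^2}.$$

Thus at least $n\ell^2/8-1$ phases fail in expectation, and each costs $n$ steps. $\square$

## 5. LARGE POPULATION

**ALGORITHM 9. ($16n$+1) RLS.** Start with a population of $16n$ copies of $\emptyset$. In each step, obtain $y$ by flipping one uniformly chosen bit of a uniformly chosen member. If $y$ is not yet a member, insert it and then discard a random member of least $f_G$-value.

Until a maximum clique is created, the non-empty members are distinct cliques of size at most three. By Lemma 1, at least $6n$ copies of $\emptyset$ remain. Hence every new clique enters the population and stays, whereas non-cliques are discarded at once. A step selects a given non-empty member and flips a given bit with probability $q=1/(16n^2)$.

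**LEMMA 10.**

1. *If $G$ has $m\ge1$ disjoint maximum cliques, then $\mathrm E[T]=\mathcal O(n^2/m^{1/3})$.*
2. *If $\omega=4$, then $\mathrm E[T]=\Omega(n^{5/3})$.*

PROOF. Part 1. We stop as soon as any maximum clique is created. Each singleton is created with probability at least $3/(8n)$ per step. By the coupon collector bound, all singletons are present after $\mathcal O(n\log n)$ expected steps. This is within the claimed bound because $m\le n$.

Order the vertices of each of the $m$ cliques, and let $N_j$ count the cliques whose first $j$ vertices form a member of the population. Put $r_j=2^{-j}m^{(4-j)/3}$, so that now $N_1=m\ge r_1$. Let $2\le j\le\omega$. While $N_{j-1}\ge r_{j-1}$ and $N_j<r_j\le r_{j-1}/2$, a step increases $N_j$ with probability at least $qr_{j-1}/2$. Since $r_j\ge1/16$, the expected time until $N_j\ge r_j$ is at most

$$\frac{2\lceil r_j\rceil}{q\,r_{j-1}}=\mathcal O(n^2/m^{1/3}).$$

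After at most three such stages we have $N_\omega>0$.

Part 2. The *parent* of a non-empty clique is the member from which it was first created. Following parents gives a line of descent from $\emptyset$ to the first 4-clique, along which the size changes by one in each generation. The last singleton $x_1$ on this line is followed by an edge $x_2$, a triangle $x_3$, and a clique $x_4$ of size two or four.

There are at most $3!\cdot3$ such quadruples per triangle with $|x_4|=2$, and $4!$ per 4-clique with $|x_4|=4$. By Lemma 1, there are at most $420n$ in all. For a fixed quadruple and fixed times $t_1<t_2<t_3$, the probability that step $t_i$ creates $x_{i+1}$ from $x_i$ for $i=1,2,3$ is at most $q^3$. For $t=\lfloor n^{5/3}\rfloor$ we get

$$\Pr[T\le t]\le420n\binom t3q^3\le\frac{70}{16^3}<\frac12.\qquad\square$$

## 6. NON-ELITISM SELECTION

**ALGORITHM 11. MA$_1$.** Start with $x=\emptyset$. In each step, obtain $y$ from $x$ by flipping one uniformly chosen bit, and move to $y$ with probability $\min\{1,e^{f_G(y)-f_G(x)}\}$.

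Consider a finite connected network with symmetric conductances $w(x,y)$, loops allowed, and put $w(x)=\sum_yw(x,y)$. Its random walk moves from $x$ to $y$ with probability $w(x,y)/w(x)$. We use two standard facts (see [1] and [2, Chapters 9 and 10]). The expected time to walk from one node to another and back equals $R\sum_xw(x)$, where $R$ is the effective resistance between them. Deleting edges does not decrease $R$.

**LEMMA 12.** *If $G$ has $m\ge1$ disjoint maximum cliques, then $\mathrm E[T]=\mathcal O(n^2/m)$.*

PROOF. Join each clique $x$ to each of its one-vertex extensions with conductance $e^{|x|}\ge1$, and add loops so that $w(x)=ne^{|x|}$. The random walk on this network is the MA$_1$. By Lemma 1, $\sum_xw(x)=\mathcal O(n^2)$.

Identify all maximum cliques to one node, which changes neither $T$ nor this sum. The $m$ disjoint cliques give $m$ parallel paths of length at most four from $\emptyset$ to that node. Hence $R\le4/m$. $\square$

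## 7. BLACK-BOX COMPLEXITY

A *black-box algorithm* chooses each query, possibly at random, from the earlier queries and their values. As noted in [7], lower bounds for all such algorithms must refer to a class of inputs, because any single input is solved by some algorithm with one query. The class we associate with a graph consists of all its relabelings. That is, the algorithm receives the vertices in a uniformly random order unknown to it.

**LEMMA 13.** *Let $G$ have $s\ge1$ edges. On a uniformly random relabeling of $G$, every black-box algorithm has $\mathrm E[T]\ge\binom n2/(4s)$. The four heuristics satisfy this bound on $G$ itself.*

PROOF. Fix the random bits of the algorithm. Let $x_1,x_2,\dots$ be its queries when it is answered according to the edgeless graph. The real run makes the same queries until it first hits a clique of size at least two. A fixed $x_i$ is such a clique with probability at most $s/\binom n2$. Hence $\Pr[T\le t]\le ts/\binom n2$, and $T>\binom n2/(2s)$ has probability at least $1/2$. For the four heuristics, relabeling does not change the distribution of $T$. $\square$

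## 8. SEMI-RANDOM PLANAR GRAPHS

Let $c$ be any constant for which Part 1 of Lemma 4 holds, and let $0<\varepsilon\le c/4$. This includes the choice made in [7]. The adversary is a worst-case one. Thus an upper bound holds for all admissible modifications, and a lower bound holds for a suitable one.

**THEOREM 14.** *Against a worst-case adversary, the expected number of steps until a maximum clique is created satisfies the following bounds. With respect to $\mathcal G_n$, they hold with probability at least $1-n^{-d}$ for every constant $d>0$, and they hold in expectation. The last row refers to an unknown vertex order, as in Section 7.*

| | $\mathcal G_n^+$ | $\mathcal G_n^-$ | $\mathcal G_n^\star$ |
|---|---|---|---|
| (1+1) EA$_{1/n}$ | $\Theta(n^5)$ | $\Theta(n^6)$ | $\Theta(n^5)$ |
| (1+1) RRLS$_n$ | $\Theta(n)$ | $\Theta(n^2(\log n)^2)$ | $\Theta(n)$ |
| ($16n$+1) RLS | $\Theta(n^{5/3})$ | $\Theta(n^2)$ | $\Theta(n^{5/3})$ |
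| MA$_1$ | $\Theta(n)$ | $\Theta(n^2)$ | $\Theta(n)$ |
| black-box complexity | $\Omega(n)$ | $\Omega(n^2)$ | $\Omega(n)$ |

PROOF. Suppose that $\mathcal G_n$ has the three properties of Lemma 4.

*The models $\mathcal G_n^+$ and $\mathcal G_n^\star$.* An insertion destroys no clique, and a removal destroys at most one of the $cn$ disjoint 4-cliques. So at least $cn/2$ of them survive, and they are maximum by planarity. The degrees of the modified graph sum to at most $6n$, so at most $cn/4$ vertices have degree greater than $24/c$. The upper bounds follow from Lemmas 6, 8, 10, and 12 with $m\ge cn/4$ and $\Delta=24/c$.

For the lower bounds, the adversary changes nothing. Part 2 of Lemma 6, with $s\ge cn$ and $N\le20n$, gives $\Omega(n^5)$. Part 2 of Lemma 10 gives $\Omega(n^{5/3})$. Lemma 13, with $s\le3n$, gives $\Omega(n)$ for the other three rows.

*The model $\mathcal G_n^-$.* The upper bounds follow from Lemmas 6, 8, 10, and 12 with $m=1$ and $\Delta=\mathcal O(\log n)$. For the lower bounds, the adversary keeps only the edges of one of the following subgraphs.

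- A loose triangle and a 4-clique, which are disjoint. Part 2 of Lemma 6, with $s=1$ and $N=22$, gives $\Omega(n^6)$.
- The subgraph $H_\ell$. Part 2 of Lemma 8 gives $\Omega(n^2(\log n)^2)$.
- One uniformly chosen edge. Lemma 13 gives $\Omega(n^2)$ for the other three rows.

*Expectation.* The lower bounds carry over because they hold with probability at least $1/2$. For the upper bounds, take $d=6$. On every planar graph, our lemmas with $m=1$ and $\Delta=n$ give $\mathcal O(n^6)$ for all four heuristics. So the exceptional graphs contribute only $\mathcal O(1)$. $\square$

We remark that the black-box bounds in expectation also hold with the original vertex labels. Both strategies used for them, changing nothing and keeping a random edge, produce input distributions that are already invariant under relabeling. For the statement with probability $1-n^{-d}$, one has to pass to a class of inputs: an algorithm that starts by querying $\{v_1,\dots,v_4\}$ solves the labeled graph $\mathcal G_n^+$ in one step with probability $\Omega(n^{-3})$.

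## 9. CONCLUSIONS

The number of disjoint maximum cliques explains the differences between the three models. It stays linear under insertions and under a small linear number of changes, whereas unrestricted removals can reduce it to one. Of the four heuristics, only the restart strategy also needs a bound on the degrees. Its exact order under edge removal follows because $H_\ell$ lies in a planar graph with boundedly many automorphisms, and therefore appears in $\mathcal G_n$ with $\ell$ of the same order as the maximum degree.
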